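\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Discounted Regret for Mixable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note determines the discounted regret that can be guaranteed at all times
for mixable losses, under an arbitrary nonincreasing discount sequence.
The setting is that of~\cite[\S\S~2.11, 3.5]{CBL}.
Without discounting, the Aggregating Algorithm has regret at most
$(\ln N)/\eta$~\cite{Vovk}.
Chernov and Zhdanov~\cite{CZ} extended this bound to exponential discounting
and pointed out the obstacle for other sequences:
the relative weights of past rounds keep changing,
so a guarantee for one moment does not carry over to the next.
They also left open the case of one-step discount factors greater than one.

Theorem~\ref{thm:main} finds the price of discounting for every sequence,
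up to absolute constants.
Theorem~\ref{thm:unimodal} gives the leading constant
when the decrements of the sequence are unimodal.
Theorem~\ref{thm:free} shows that hyperbolic discounting costs nothing,
and answers the question about factors greater than one for mixable losses.

There are $N\ge2$ experts, the loss $\ell$ is real-valued, and
$r_{i,t}=\ell(\widehat p_t,y_t)-\ell(f_{i,t},y_t)$.
The loss is \emph{$\eta$-mixable} if for any advice and any positive weights
$w_1,\ldots,w_N$ some prediction $\widehat p_t$ satisfies
\begin{equation}\label{eq:mix}
\sum_{i=1}^N w_ie^{\eta r_{i,t}}\le\sum_{i=1}^N w_i
\qquad\text{for every outcome }y_t\,.
\end{equation}
The forecaster knows a sequence $1=\beta_0\ge\beta_1\ge\ldots\ge0$,
and its discounted regret is
$$
R_{i,n}=\sum_{t=1}^n\beta_{n-t}\,r_{i,t}\,.
$$
The lower bounds concern the logarithmic loss $\ell(p,y)=-\ln p(y)$,
where $p$ is a positive probability vector on $N$ outcomes.
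This loss is $1$-mixable.
Let $V_N(\beta)$ be its minimax regret:
the infimum over forecasters of the supremum of $R_{i,n}$
over all plays, all $i$ and all $n$.
Below, $\ln^+x=\max\{0,\ln x\}$, and $O(\cdot)$ hides absolute constants only.

A \emph{chain} consists of integers $0=L_0<L_1<\ldots<L_J$ and
$0=X_0<X_1\le\ldots\le X_J$ such that
$$
X_j\le L_j-L_{j-1}\quad\text{and}\quad\beta_{L_{j-1}}\le2^{1-j},
\qquad j=1,\ldots,J\,.
$$
The pairs $(L_j,X_j)$ are its \emph{stages}, and its \emph{value} is
$$
\sum_{j=1}^J\ \sum_{x=1}^{X_j}\frac{\beta_{L_j-x}}{x+X_{j-1}+\sigma_j}\,,
\qquad\text{where}\quad
\sigma_j=\beta_{L_j}+\ldots+\beta_{L_j+X_j-1}\,.
$$
A stage contributes much only if $\beta$ falls steeply near $L_j$.
Let $\Psi$ be the supremum of the values of all chains.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold
for all $\beta$ and $N$.

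\textup{(a)} For any $\eta$-mixable loss, some forecaster guarantees
$$
R_{i,n}\le\frac{\ln N+c(\Psi+1)}{\eta}\qquad\text{for all $i$ and $n$.}
$$

\textup{(b)} $V_N(\beta)\ge\ln N+\max\{0,\ \Psi-6\ln(\Psi+1)-c\}$,
and $V_N(\beta)=\infty$ if $\Psi=\infty$.

In particular, $1+V_N(\beta)-\ln N$ is within an absolute constant factor
of $1+\Psi$, and bounded regret is possible for all mixable losses
if and only if $\Psi<\infty$.
\end{theorem}

The proof uses three lemmas.
The forecaster keeps the weight of each expert above a floor,
which depends on how much that weight has been raised before.
Formally, a \emph{floor rule} assigns numbers $F_t\in(0,1]$
to any sequence $a_1,a_2,\ldots\in[0,1]$,
with $F_t$ depending only on $a_1,\ldots,a_{t-1}$.
Put $a_t=0$ for $t\le0$, and
$$
g_k=\beta_k-\beta_{k+1}\,,\qquad D_n=\sum_{t=1}^n\beta_{n-t}a_t\,.
$$

\begin{lemma}\label{lem:floor}
Suppose that a floor rule satisfies
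\begin{align}
\sum_{t=1}^n\beta_{n-t}a_tF_t&\le A\,,\label{eq:A}\\
\sum_{k=0}^{n-1}g_k\ln\frac1{F_{n-k}}&\le B+D_n\label{eq:B}
\end{align}
for all sequences and all $n$.
Then for any $\eta$-mixable loss some forecaster guarantees
$\eta R_{i,n}\le\ln N+A+B+1$ for all $i$ and $n$.
\end{lemma}
\begin{proof}
Start with $v_{i,0}=1$.
In round $t$, let $F_{i,t}$ be the floor assigned to
$a_{i,1},\ldots,a_{i,t-1}$, and put
$$
w_{i,t}=\max\{v_{i,t-1},F_{i,t}\}\,,\qquad
a_{i,t}=1-\frac{v_{i,t-1}}{w_{i,t}}\,,\qquad
W_t=\frac1N\sum_{i=1}^Nw_{i,t}\,.
$$
Predict by~\eqref{eq:mix} with the weights $w_{i,t}$, and set
$v_{i,t}=w_{i,t}e^{\eta r_{i,t}}/W_t$.
Then $\frac1N\sum_iv_{i,t}\le1$ for all $t$.
Since $w_{i,t}=v_{i,t-1}+a_{i,t}F_{i,t}$, we have
$\ln W_t\le\frac1N\sum_ia_{i,t}F_{i,t}$,
and so $\sum_{t\le n}\beta_{n-t}\ln W_t\le A$.

Fix an expert and omit its index.
We have $\eta r_t=\ln v_t-\ln w_t+\ln W_t$.
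Use $\ln v_t\le\ln w_{t+1}-a_{t+1}$ for $t<n$, and $v_n\le N$.
As $w_1=1$, summation by parts gives
$$
\eta R_n\le\ln N+A+\sum_{t=2}^ng_{n-t}\ln\frac1{w_t}
-\sum_{t=2}^n\beta_{n-t+1}a_t\,.
$$
The first sum is at most $B+D_n$.
The second is at least $D_n-1$, because $a_1=0$ and $\sum_kg_k\le1$.
\end{proof}

For $k$ with $\beta_k>0$ and an integer $X\ge1$, let
$$
z(k,X)=-\ln\frac{\beta_k+\ldots+\beta_{k+X-1}}{X}\,,\qquad
C=\sum_{k:\,\beta_k>0}g_k\,z(k,k+1)\,.
$$
The function $z$ is nonnegative and nondecreasing in both arguments.

For such a $k$ and an integer $q\ge1$, call round $t$ \emph{$(k,q)$-open} if
$\sum_{u<t}\beta_{k+t-u}a_u\le q$.
Let $b_t=a_t$ in open rounds and $b_t=0$ otherwise.
Considering the last open round up to $m$, we get
\begin{equation}\label{eq:old}
\sum_{u\le m}\beta_{k+m-u}b_u\le q+1\le2q\qquad\text{for every $m$.}
\end{equation}
If $I$ is a set of at most $X$ consecutive rounds,
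we can sum~\eqref{eq:old} over the $2X$ values of $m$ starting at $\min I$.
This gives
\begin{equation}\label{eq:count}
\sum_{u\in I}b_u\le4q\,e^{z(k,X)}\,.
\end{equation}

\begin{lemma}\label{lem:first}
Let $c_k=\lceil z(k,k+1)\rceil$. The floor rule
$$
F'_t=\sup\left\{\frac{e^{-c_k}}{(c_k+1)(c_k+2)\,q^3}\ :\
\text{round $t$ is $(k,q)$-open}\right\}
$$
satisfies~\eqref{eq:A} with $A=10$
and~\eqref{eq:B} with $B=C+2\ln(C+3)+3$.
\end{lemma}
\begin{proof}
Fix $k$ and $q$.
Applying~\eqref{eq:old} to the rounds $t\le n-k$
and~\eqref{eq:count} to the remaining ones, we get
$\sum_{t\le n}\beta_{n-t}b_t\le6qe^{c_k}$.
The set of open rounds $t\le n$ grows with $k$.
Hence, among the $k$ with the same $c_k$, one has a set containing all the others.
The left-hand side of~\eqref{eq:A} is therefore at most
$$
\sum_{j\ge0}\sum_{q\ge1}\frac{6}{(j+1)(j+2)q^2}<10\,.
$$
For $q=\lfloor D_n\rfloor+1$, round $n-k$ is $(k,q)$-open. Thus
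\begin{equation}\label{eq:first}
\ln(1/F'_{n-k})\le c_k+2\ln(c_k+2)+3\ln(D_n+1)\,.
\end{equation}
Now~\eqref{eq:B} follows from $\sum_kg_kc_k\le C+1$,
Jensen's inequality, and $3\ln(D_n+1)\le D_n+2$.
\end{proof}

The quantity $C$ charges for every steep fall of $\beta$.
A better rule uses the fact that exploiting one fall
tells the forecaster at which moments its regret is in danger.
The next lemma will bound the cost of that rule;
the numbers $\rho_s$ will measure how precisely those moments are known.
For $s=0,1,\ldots$, let $K_s$ be the number of $k$ with $\beta_k\ge2^{-s}$.
If $K_s<\infty$, put $\zeta_s(X)=z(K_s-1,X)$.

\begin{lemma}\label{lem:chain}
Let $K_S<\infty$, and let $\rho_0\le\ldots\le\rho_S$ be integers
with $1\le\rho_s\le K_s$.
Let $\lambda_s$ be the least of the numbers
\begin{equation}\label{eq:lambda}
\zeta_s(K_s)\,,\qquad
\ln\frac{K_s}{\rho_s}\,,\qquad
\ln^+\frac{K_s}{K_{s'}-K_s+1}+\zeta_s(\rho_{s'})\quad(s<s'\le S)\,.
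\end{equation}
Then $\sum_{s\le S}2^{-s}\lambda_s=O(\Psi+1)$.
\end{lemma}
\begin{proof}
Assume $\Psi<\infty$.
For integers $x_0,X\ge1$ and real $y\ge0$,
\begin{equation}\label{eq:harmonic}
\sum_{x=x_0}^X\frac1{x+y}\ge\ln^+\frac X{x_0+y}\,.
\end{equation}
Consider a stage of a chain, and write $L,X,X',\sigma$
for $L_j,X_j,X_{j-1},\sigma_j$.
Since $2\beta_k\ge\sum_{s:K_s>k}2^{-s}$,
twice the value of this stage is at least
$$
\sum_{s:\,K_s\le L}2^{-s}\Lambda_s\,,\qquad\text{where}\quad
\Lambda_s=\ln^+\frac X{L-K_s+1+X'+\sigma}\,.
$$
Suppose that $L=K_m$ and $s\le m$.
Then $e^{-\zeta_s(X)}$ is at least $\sigma/X$,
and also at least $2^{-m}\min\{1,(L-K_s+1)/X\}$.
With $\ln(X/0)=\infty$, it follows that
\begin{equation}\label{eq:stage}
\Lambda_s\ge\min\{\zeta_s(X)-m,\ \ln(X/X')\}-2\,.
\end{equation}
The chain with the single stage $L=X=K_m$ therefore gives
\begin{equation}\label{eq:single}
\sum_{s\le m}2^{-s}\max\{0,\ \zeta_s(K_s)-m-2\}\le2\Psi\,.
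\end{equation}
In particular, $\zeta_s(K_s)\le2^{s+1}\Psi+s+2\le4^s$ for $s\ge\Psi+3$.

Let $h_0=\lceil\Psi\rceil+20$ and $h_{d+1}=\lfloor2^{h_d/2}\rfloor$.
Call the integers in $(h_d,h_{d+1}]$ a \emph{block} with \emph{top} $h_{d+1}$.
We have $h_{d+2}\ge2\cdot4^{h_d}$ and
\begin{equation}\label{eq:tops}
\sum_{d\ge0}\ \sum_{h_d<s\le h_{d+1}}2^{-s}h_{d+1}
\le\sum_{d\ge0}2^{-h_d/2}\le1\,.
\end{equation}
By~\eqref{eq:single} and~\eqref{eq:tops},
the indices $s\le h_0$ and those in the block containing $S$
contribute $O(\Psi+1)$ to the sum in the lemma.
Split the other blocks below $S$ by the parity of $d$,
and consider one of the two classes.
Call $s$ \emph{heavy} if $\lambda_s$ is at least four times the top of its block.
By~\eqref{eq:tops}, only heavy indices need to be counted.

Number the blocks of this class that contain a heavy index
by $1,\ldots,J$, in increasing order.
Let block $j$ have top $m_j$ and least heavy index $s_j$, and put
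$$
L_j=K_{m_j}\,,\qquad Z_j=4^{m_j}\,,\qquad H_j=3^{Z_j}\,.
$$
Then $\lambda_s\le Z_j$ throughout block $j$, and
\begin{equation}\label{eq:separate}
\ln H_{j-1}\le2Z_{j-1}\le m_j\quad(j\ge2)\,,\qquad
1\le\rho_{s_j}\le K_{s_j}e^{-4m_j}\,.
\end{equation}
For $j\ge2$ we have
$$
e^{-Z_{j-1}}\le e^{-\zeta_{m_{j-1}}(L_{j-1})}
\le\frac{L_j-L_{j-1}+1}{L_{j-1}}+2^{-m_j}\,,
$$
and $2^{-m_j}\le e^{-Z_{j-1}}/2$.
Hence $L_j-L_{j-1}+1\ge L_je^{-Z_{j-1}}/3\ge3L_je^{-m_j}$.
As $L_je^{-m_j}\ge1$, we conclude that
\begin{equation}\label{eq:gap}
L_j-L_{j-1}\ge\lceil L_je^{-m_j}\rceil\,.
\end{equation}
This also holds for $j=1$, with $L_0=0$.

Declare block $J$ a \emph{leader} and put $Y_J=L_J$.
For $j=J-1,\ldots,1$, let $i$ be the most recently declared leader and put
$$
Y_j=\min\{L_j,\ \rho_{s_i}H_j\}\,.
$$
If $L_j<\rho_{s_i}H_j$, declare $j$ a leader.
Otherwise call it a \emph{follower} of $i$.
For $j\ge2$ and heavy $s$ in block $j$, we claim that
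\begin{equation}\label{eq:room}
\ln(Y_j/Y_{j-1})\ge\lambda_s-m_j\,.
\end{equation}
If $j$ is a leader, then $Y_j/Y_{j-1}\ge L_j/(\rho_{s_j}H_{j-1})$
and $\lambda_s\le\ln(L_j/\rho_{s_j})$.
If $j$ is a follower, then $Y_j/Y_{j-1}\ge H_j/H_{j-1}$
and $\lambda_s\le\ln H_j$.
In both cases~\eqref{eq:room} follows from~\eqref{eq:separate}.

We now form two chains.
The first has the stages $(L_j,X_j)$ with $X_j=\lceil Y_je^{-m_j}\rceil$.
It is a chain by~\eqref{eq:gap}, \eqref{eq:room},
and the inequality $\beta_{K_s}<2^{-s}$.
Since $Xe^{-\zeta_s(X)}$ is nondecreasing in $X$, we have
$\zeta_s(X_j)\ge\zeta_s(Y_j)-m_j$.
Also, $\ln(X_j/X_{j-1})\ge\lambda_s-2m_j$ for heavy $s$ in block $j$.
Thus~\eqref{eq:stage} and~\eqref{eq:tops} give
\begin{equation}\label{eq:chainone}
\sum_{j=1}^J\ \sum_{s\text{ heavy in block }j}
2^{-s}\min\{\zeta_s(Y_j),\lambda_s\}\le2\Psi+O(1)\,.
\end{equation}
For a leader, the minimum here equals $\lambda_s$.
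For a follower of $i$, use~\eqref{eq:lambda} with $s'=s_i$.
As $Y_j\ge\rho_{s_i}$, the minimum is at least $\lambda_s-\mu_s$, where
$$
\mu_s=\min\left\{\lambda_s,\ \ln^+\frac{K_s}{K_{s_i}-K_s+1}\right\}\,.
$$

The second chain has one stage for each leader $i$,
with $L=K_{s_i}$ and $X=\lceil L/2\rceil$.
If $i'<i$ are consecutive leaders, then
$K_{s_{i'}}\le L_{i'}<\rho_{s_i}H_{i'}\le Le^{-3m_i}$.
So this is indeed a chain, and $X'\le Le^{-3m_i}$.
Since $s_i$ is heavy, $\sigma\le Le^{-\zeta_{s_i}(L)}\le Le^{-4m_i}$.
For $s$ in a follower of $i$ we have $\lambda_s\le m_i$, and so this stage has
$$
\Lambda_s\ge\min\left\{\ln\frac L{L-K_s+1},\ 3m_i\right\}-\ln6\ge\mu_s-\ln6\,.
$$
Therefore $\sum2^{-s}\mu_s\le2\Psi+O(1)$.
Adding this to~\eqref{eq:chainone} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $s$ with $K_s<\infty$ and an integer $q\ge1$.
Let ``open'' mean $(K_s-1,q)$-open, define $b_t$ accordingly,
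and put $M_t(x)=\sum_{t-x<u<t}b_u$. Let
$$
F^{s,q}_t=\max_{1\le x\le K_s}\frac{x}{K_s\,(1+M_t(x))^3}
$$
in open rounds, where $x$ is an integer, and let $F^{s,q}_t=0$ otherwise.
We use the floor rule
$$
F_t=\max\Bigl\{F'_t,\ \sup_{s,q}2^{-s}q^{-3}F^{s,q}_t\Bigr\}\,.
$$

To check~\eqref{eq:A}, consider $\sum_{t\le n}\beta_{n-t}b_tF^{s,q}_t$.
The rounds $t\le n-K_s+1$ contribute at most $2q$, by~\eqref{eq:old}.
For the remaining rounds and an integer $\nu\ge1$,
let $x_\nu(t)$ be the largest $x\le K_s$ with $M_t(x)<\nu$.
Then $F_t^{s,q}\le\sum_\nu x_\nu(t)/(K_s\nu^3)$.
The intervals $(t-x_\nu(t),t]$ together cover at most $2K_s$ integers.
If such an interval contains $u$, then $b_u+\ldots+b_{t-1}<\nu$.
So the rounds whose intervals contain a given $u$ satisfy $\sum b_t\le\nu+1$.
It follows that $\sum_tb_tx_\nu(t)\le2K_s(\nu+1)$,
and the remaining rounds contribute at most $\sum_\nu2(\nu+1)/\nu^3<6$.
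Summing $2^{-s}q^{-3}(2q+6)$ over $s$ and $q$, and using Lemma~\ref{lem:first},
we obtain~\eqref{eq:A} with $A=O(1)$.

To check~\eqref{eq:B}, fix $n$ and put $q=\lfloor D_n\rfloor+1$.
For $k<n$ with $\beta_k>0$, the \emph{level} of $k$
is the least $s$ such that $\beta_k\ge2^{-s}$.
The $g_k$ of level $s$ sum to at most $2^{1-s}$.
If $K_s=\infty$, then $c_k\le s$, and~\eqref{eq:first} gives
$\ln(1/F_{n-k})=O(s+1+\ln q)$.

If any levels with $K_s<\infty$ occur, let $S$ be the largest of them.
For $s\le S$ put $t_s=n-K_s+1$, and let $\rho_s$ be the largest
$\rho\in\{1,\ldots,K_s\}$ such that
\begin{equation}\label{eq:rho}
\sum_{u<t_s}\beta_{n+1-\rho-u}\,a_u\le q\,.
\end{equation}
The value $\rho=1$ qualifies, and $\rho_s$ is nondecreasing in $s$.

Let $k$ have level $s\le S$, and let $t=n-k$.
Then $t\ge t_s$, round $t$ is $(K_s-1,q)$-open,
and $a_{t_s}+\ldots+a_n\le2^sq$.
We try three values of $x$ in the definition of $F^{s,q}_t$.

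For $x=K_s$, inequality~\eqref{eq:count} gives $M_t(x)\le4qe^{\zeta_s(K_s)}$.

For $x=\rho_s$, each round $u$ with $t-x<u<t_s$
has coefficient at least $2^{-s}$ in~\eqref{eq:rho} with $\rho=\rho_s$.
Hence $M_t(x)\le2^{s+1}q$.

Finally, let $x=\min\{K_s,K_{s'}-K_s+1\}$, where $s<s'\le S$.
Every $u>t-x$ then satisfies $u\ge t_{s'}$.
If such a round $u<t_s$ is open,
then $\rho=t_s+1-u$ qualifies in the definition of $\rho_{s'}$,
and so $u>t_s-\rho_{s'}$.
By~\eqref{eq:count}, $M_t(x)\le2^sq+4qe^{\zeta_s(\rho_{s'})}$.

These three estimates give
$\ln(1/F_{n-k})\le3\lambda_s+O(s+1+\ln q)$,
with $\lambda_s$ as in Lemma~\ref{lem:chain}.
By that lemma, the left-hand side of~\eqref{eq:B} is
$O(\Psi+1+\ln(D_n+1))$, which is at most $O(\Psi+1)+D_n$.
Lemma~\ref{lem:floor} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If each expert $i$ puts almost all its mass on outcome $i$ in the first round,
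the adversary can force regret arbitrarily close to $\ln N$.
It remains to take a chain of value $G\ge3$
and force regret $\ln N+G-6\ln G-O(1)$.
Put $\varepsilon=1/G$ and $\phi(\theta)=-\ln(1-\theta)$.

Divide the experts into two teams of at least $\lfloor N/2\rfloor$ members each.
Teammates give the same advice until the last round.
In the last round, the members of one team put mass $1/2$ on distinct outcomes,
and the adversary picks the one of these that the forecaster finds least likely.
This adds at least $\ln(N/6)$ to the regret against one member.
So it suffices that the earlier rounds contribute $G-6\ln G-O(1)$
for one of the teams.
The \emph{lag} of a round is its distance from the last round.

The earlier rounds are of two kinds.
In an \emph{idle} round all experts predict the uniform distribution,
and the outcome is chosen to make the regrets nonnegative.
A \emph{test} has parameters $0<\theta^-<\theta<\theta^+<1$.
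Choose a function $\xi$ from the outcomes onto $\{\theta^-,\theta^+\}$
and a positive distribution $P$ under which $\xi$ has mean $\theta$.
Team~1 predicts $P(y)(1-\xi(y))/(1-\theta)$,
and team~2 predicts $P(y)\xi(y)/\theta$.
The adversary picks $y$ with $\widehat p_t(y)\le P(y)$.
The regrets against teams~1 and~2 are then at least
$$
\phi(\theta)-\phi(\xi(y))\qquad\text{and}\qquad\ln(\xi(y)/\theta)\,,
$$
respectively.
The test \emph{succeeds} if $\xi(y)=\theta^+$, and \emph{fails} otherwise.

For stage $j$, write $L,X,X',\sigma$ as before, and put
$\gamma=\gamma_j=\beta_{L-\lceil X/2\rceil}$.
Then $\gamma_j\le2^{1-j}$, so $\sum_j\gamma_j\le2$
and $\sum_j\gamma_j\ln(1/\gamma_j)=O(1)$.
If $\gamma=0$, the stage has no tests. Otherwise let
$$
\tau=X'+\Bigl\lceil\frac\sigma\gamma\Bigr\rceil\,,\qquad
\kappa=\frac{8G^2}{\gamma^2X}\,,\qquad
h=\Bigl\lfloor\frac{\gamma^3X}{16G^2}\Bigr\rfloor\,,\qquad
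\theta_x=\kappa(x+\tau)\,.
$$
The stage has a test for each $x$ with $1\le x\le h-\tau-1$, with parameters
$$
\theta=\theta_x\,,\qquad\theta^-=\varepsilon\theta_x\,,\qquad
\theta^+=2\varepsilon\theta_x+(1-2\varepsilon)\theta_{x+1}\,.
$$
For these $x$ we have $\theta_{x+1}\le\gamma/2$.

The adversary plans a game of $L_J$ rounds.
Test $x$ of stage $j$ has planned lag $L-X'-x$,
which lies strictly between $L_{j-1}$ and $L_j$.
All other rounds before the last are idle.
When test $x$ fails, the adversary plays $\tau$ idle rounds
and returns to test~1 of the same stage.
Such a failed attempt adds $x+\tau<h\le X/4$ extra rounds to the plan.
If the extra rounds of one stage number at least $\gamma X/4$
after a failed attempt,
the adversary abandons the plan and plays the last round at once.

Suppose that the plan is abandoned, and consider team~1.
By convexity of $\phi$, the successes of an attempt that fails at test $x$
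give total regret at least $-(1-2\varepsilon)\phi(\theta_x)$.
The failure gives at least $(1-\varepsilon)\phi(\theta_x)$.
The successes come earlier, so their discount weights are no larger.
The attempt therefore contributes at least
$\varepsilon\phi(\theta_x)\ge\varepsilon\kappa(x+\tau)$
times the weight of its failure.
A completed attempt contributes at least $-\phi(\gamma/2)\ge-\gamma$.
In the abandoned stage all lags are at most $X/2$,
so all weights are at least $\gamma$.
The total is thus at least
$$
\gamma\varepsilon\kappa\cdot\frac{\gamma X}4-\sum_j\gamma_j\ge2G-2\ge G\,.
$$

Suppose that the plan is completed, and consider team~2.
Its regret is nonnegative except at failures,
where it is at least $-\ln G$.
In stage $j$, put $d=\lceil\sigma/\gamma\rceil+1$.
There are at most $X/d$ failures,
and the $m$th from the end has lag at least
$L-X'-1+m(\tau+1)\ge L-1+md$.
Their weights therefore sum to at most $\sigma/d\le\gamma$.
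So the failures of all stages cost at most $2\ln G$.

The stages played after stage $j$ add at most
$\sum_{i<j}\gamma_iX_i/4\le X'$ extra rounds.
Thus test $x$ of the completed attempt has weight at least $\beta_{L-x}$.
By concavity of the logarithm, this attempt contributes
at least $(1-2\varepsilon)U_j$, where
$$
U_j=\sum_{x=1}^{h-\tau-1}\frac{\beta_{L-x}}{x+\tau+1}\,.
$$
We pass from the value of the stage to $U_j$ in three steps.
Deleting the terms with $x>\lceil X/2\rceil$ loses at most $2^{1-j}$,
and leaves only numerators at most $\gamma$.
(If $\gamma=0$, we put $U_j=0$ and stop here.)
Replacing $X'+\sigma$ by $\tau+1$ in the denominators loses at most
$$
\gamma\Bigl(1+\ln\frac{\tau+2}{X'+\sigma+1}\Bigr)
\le\gamma\Bigl(1+\ln\frac3\gamma\Bigr)\,.
$$
Deleting the terms whose denominators now exceed $h$ loses at most
$$
\gamma\sum_{m=h+1}^{h+X}\frac1m
\le\gamma\Bigl(1+\ln\frac{17G^2}{\gamma^3}\Bigr)\,.
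$$
Hence $G-4\ln G-O(1)\le\sum_jU_j\le G$.
The factor $1-2\varepsilon$ costs at most~$2$,
and the total for team~2 is at least $G-6\ln G-O(1)$.
\end{proof}

If $\beta$ is first concave and then convex,
the simpler quantity $C$ gives the price of discounting
with the correct leading constant.

\begin{theorem}\label{thm:unimodal}
For any $\beta$ and any $\eta$-mixable loss, some forecaster guarantees
$$
\eta R_{i,n}\le\ln N+C+2\ln(C+3)+14\qquad\text{for all $i$ and $n$.}
$$
If $g_0\le\ldots\le g_m\ge g_{m+1}\ge\ldots$ for some $m\ge0$,
then $C\le\ln(m+1)+4$ and
$$
V_N(\beta)=\ln N+C+O(\ln(C+2))\,.
$$
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:floor} and~\ref{lem:first}.
For the second, take the chain with the single stage $L=X=m+1$.
By~\eqref{eq:harmonic} and $\beta_j\ge\sum_{k\ge j}g_k$,
$$
\Psi\ge\sum_kg_k\ln\frac1{\delta_k}\,,\qquad\text{where}\quad
\delta_k=\min\Bigl\{1,\ \frac{\max\{1,L-k\}+\sigma}{L}\Bigr\}\ge\frac1L\,.
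$$
We claim that $\delta_k\le5e^{-z(k,k+1)}/\beta_k^2$ whenever $\beta_k>0$.

Let $k\le m$.
Concavity gives $\beta_{k+j}\ge\beta_k(1-j/(L-k))$ for $0\le j\le L-k$.
Thus $e^{-z(k,L)}$ is at least $\beta_k(L-k)/(2L)$,
and it is also at least $\sigma/L$.
The claim follows, since $z(k,k+1)\le z(k,L)$.

Let $k>m$, and put $h=k-m+1$ and $T=\beta_k+\ldots+\beta_{2k}$.
We have $g_j\le1/h$ for $j\ge k$.
So $\beta_{k+j}\ge\beta_k-j/h$, which gives $T\ge h\beta_k^2/2$.
Also, $\sigma\le h+T$. Therefore
$$
\delta_k\le\frac{1+\sigma+h-1}{L+h-1}\le\frac{2h+T}{k+1}
\le\frac{5T}{(k+1)\beta_k^2}\,,
$$
which is the claim.

Since $\sum_kg_k\ln(1/\beta_k)\le\int_0^1\ln(1/x)\,dx=1$, we get
$C\le\sum_kg_k\ln(1/\delta_k)+4$.
Hence $C\le\min\{\ln L,\Psi\}+4$,
and Theorem~\ref{thm:main}(b) gives the lower bound on $V_N(\beta)$.
\end{proof}

In two further cases the minimax regret can be found exactly.

\begin{theorem}\label{thm:free}
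Let the loss be $\eta$-mixable.

\textup{(a)} Suppose that $\beta$ is positive and
$\beta_k^2\le\beta_{k-1}\beta_{k+1}$ for all $k\ge1$,
as holds for $\beta_k=(k+1)^{-a}$ with any $a\ge0$.
The forecaster that uses the weights
$\exp\bigl(-\eta\sum_{t<n}\beta_{n-t}\ell(f_{i,t},y_t)\bigr)$
in round $n$ has $R_{i,n}\le(\ln N)/\eta$ for all $i$ and $n$.
In particular, $V_N(\beta)=\ln N$.

\textup{(b)} Define the regret instead by $R_{i,0}=0$ and
$R_{i,n}=\alpha_{n-1}R_{i,n-1}+r_{i,n}$,
where an arbitrary $\alpha_{n-1}>0$ is announced before round $n$.
Let $\pi_n=\max_{1\le t\le n}\alpha_t\cdots\alpha_{n-1}$,
the empty product being $1$.
Some forecaster guarantees $R_{i,n}\le\pi_n(\ln N)/\eta$ for all $i$ and $n$.
For the logarithmic loss, this is optimal
for every $n$ and every fixed sequence of factors.
\end{theorem}
\begin{proof}
Suppose that some quantities $Q_{i,n}$ satisfy
$$
Q_{i,n}=\gamma_nr_{i,n}+\sum_{t=1}^{n-1}\omega_{n,t}Q_{i,t}\,,
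$$
where $\gamma_n\in[0,1]$, $\omega_{n,t}\ge0$, $\sum_t\omega_{n,t}\le1$,
and these coefficients are known before round $n$.
Use the weights $w_{i,n}=\exp(\eta\sum_t\omega_{n,t}Q_{i,t})$.
Assume that $\frac1N\sum_ie^{\eta Q_{i,t}}\le1$ for all $t<n$.
The weighted inequality of arithmetic and geometric means gives
$w_{i,n}\le1+\sum_t\omega_{n,t}(e^{\eta Q_{i,t}}-1)$,
so $\frac1N\sum_iw_{i,n}\le1$.
By the same inequality and~\eqref{eq:mix},
$$
\frac1N\sum_{i=1}^Ne^{\eta Q_{i,n}}
\le\frac1N\sum_{i=1}^Nw_{i,n}\bigl(\gamma_ne^{\eta r_{i,n}}+1-\gamma_n\bigr)\le1\,.
$$
By induction, $Q_{i,n}\le(\ln N)/\eta$ for all $i$ and $n$.

For~(a), define $\omega_1,\omega_2,\ldots$ by
$\beta_k=\sum_{j=1}^k\omega_j\beta_{k-j}$ for $k\ge1$.
These numbers are nonnegative, as shown by Kaluza~\cite{Kaluza}.
Indeed, $\omega_1=\beta_1$ and
$$
\omega_{k+1}\beta_k
=\sum_{j=1}^k\omega_j(\beta_{k+1}\beta_{k-j}-\beta_k\beta_{k+1-j})\,,
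$$
where each bracket is nonnegative because $\beta_{k+1}/\beta_k$ is nondecreasing.
Their sum is at most~$1$, since $\beta_k\ge\beta_k\sum_{j\le k}\omega_j$.
We have $R_{i,n}=r_{i,n}+\sum_{t<n}\omega_{n-t}R_{i,t}$,
so we can take $Q_{i,n}=R_{i,n}$.
The resulting weights are proportional to those in the statement.

For~(b), note that $\pi_1=1$ and $\pi_n=\max\{1,\alpha_{n-1}\pi_{n-1}\}$.
Take $Q_{i,n}=R_{i,n}/\pi_n$, with $\gamma_n=1/\pi_n$,
$\omega_{n,n-1}=\alpha_{n-1}\pi_{n-1}/\pi_n$, and all other coefficients zero.
For the lower bound, force regret arbitrarily close to $\ln N$
in the round of largest weight, and make all other rounds idle.
\end{proof}

The induction in the last proof extends that of~\cite{CZ,Chernov},
where the preceding weights are raised to a power at most one.
Arithmetic mixtures of all past weights were used in~\cite{BW},
and fixed floors on the weights in~\cite{HW01}.
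Making the forecaster pay for the weight it reserves for losing experts
is the idea of the lower bound for regret on intervals in~\cite{AKCV}.

The closest earlier upper bound for general $\beta$ is that of
Cesa-Bianchi, Gaillard, Lugosi and Stoltz~\cite[Theorem~2]{CGLS}
for Fixed Share~\cite{HW98}.
For $\eta$-exp-concave losses, with the share rate tuned to the moment $n$, it gives
$$
\eta R_{i,n}\le\ln N+1+\ln\sum_{k<n}\beta_k\,.
$$
Yang, Yang and Zhang~\cite{YYZ} derive discounted regret bounds
from bounds on intervals.
Their forecasters need not know $\beta$,
but their bounds for exp-concave losses contain a term of order $\ln n$.

The displayed bound tends to infinity whenever $\sum_k\beta_k=\infty$.
Its excess over $\ln N$ is of order $\ln\ln n$ for hyperbolic discounting,
and of order $\ln n$ for $\beta_k=(k+1)^{-a}$ with $0<a<1$.
By Theorem~\ref{thm:free}, the true excess is zero in both cases.
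By Theorem~\ref{thm:unimodal}, it is at most an absolute constant
for every convex $\beta$.
If $\beta_k=1$ for $k<W$ and $\beta_k=\delta\le1/2$ afterwards,
the same theorem applies with $C=\ln\min\{W,1/\delta\}+O(1)$;
the sliding window $\delta=0$ is essentially the case treated in~\cite{AKCV}.

Bounded regret is nevertheless impossible for some sequences.
Let $\delta_0=1$, $L_0=0$, $\delta_j=e^{-j/\delta_{j-1}}$
and $L_j=\lceil1/\delta_j\rceil$ for $j\ge1$,
and put $\beta_k=\delta_{j-1}$ for $L_{j-1}\le k<L_j$.
By~\eqref{eq:harmonic}, the single stage $L=X=L_j$
has value at least $j-\ln2$.
Thus $\Psi=\infty$, and $V_N(\beta)=\infty$ already for two experts.

\end{document}
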